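# Sample Optimal Comparison of Language Models Without Known Prompt Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing two language models requires human judgments, and the number required depends on which prompts are judged. Basu Roy Chowdhury et al. (2026) show that an oracle knowing every prompt's preference probability finds the better model, with error probability $\alpha$, after $\log(1/\alpha)/G^\star+C$ judgments in expectation. We remove the oracle and lower the cost.

First, we construct an e-process that learns the preferences and uses $(1+\varepsilon)\log(1/\alpha)/\Gamma$ judgments, plus an explicit *discovery cost* and an iterated-logarithm term. Here $\Gamma$ is the information-theoretic rate. It exceeds $G^\star$ on every heterogeneous population, by a factor that can be arbitrarily large. The bound holds at every confidence level, with constants independent of the population and its size.

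Second, for equally weighted prompts, we prove that the discovery cost is unavoidable. This determines the local minimax sample complexity up to universal constants and the iterated logarithm. That complexity can exceed both $\log(1/\alpha)/\Gamma$ and the number of prompts by a polynomial factor.

## 1 Introduction

Annotators agree on some prompts and disagree on others. An evaluator that knows which prompts are contested can spend its budget on them. A real evaluator must first find them, and on a large benchmark it may be able to afford only a few judgments per prompt.

Basu Roy Chowdhury et al. (2026) formalize prompt selection as a sequential test of whether a target win rate $\mu$ exceeds $1/2$. Their main result, Theorem 3.1, concerns an oracle that knows each preference probability $\pi(x)$. Provided some $\pi(x)$ lies in $(0,1)$, it gives
$$
\mathbb E[\tau_\alpha]\le \frac{\log(1/\alpha)}{G^\star}+C,\qquad G^\star=\log\sum_xp(x)(2\mu)^{\pi(x)}\{2(1-\mu)\}^{1-\pi(x)},\tag{1}
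$$
together with a tail bound. The constant $C$ depends on the population. Their extension to predicted preferences assumes that the predictor is sufficiently accurate.

The best possible rate $\Gamma$, for a fixed population and $\alpha\downarrow0$, is known from the bandit literature (Juneja and Krishnasamy, 2019). In that limit the cost of learning the prompts disappears. We keep this rate and identify the cost of learning when the population size, the win-rate gap and $\alpha$ all vary. Our contributions are:

- We give an evaluator with leading cost $(1+\varepsilon)\log(1/\alpha)/\Gamma$, in expectation and with high probability. It needs no oracle, predictor or interior-preference assumption, and its remaining cost is explicit up to a factor depending only on $\varepsilon$ (Theorem 3.1).
- We prove a matching lower bound for the discovery cost, for every preference profile on equally weighted prompts (Theorem 3.2).
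- We sharpen the oracle bound (1) itself to $(\log(1/\alpha)+10)/\Gamma$, which is within $11/\Gamma$ of the optimum (Proposition 3.1).
- We transfer the improvement to ranking with a comparison-based sorter (Theorem 3.3).

## 2 Background

We review the three lines of work closest to our results.

**Active Testing and Stratified Sampling.** Neyman (1934) allocates samples in proportion to stratum weight times standard deviation. Carpentier and Munos (2011) and Yu et al. (2019) learn this allocation for fixed-budget estimation. Spertus et al. (2024) construct sequential tests for stratified means. For language models, Hsu and Shekhar (2026) prove oracle optimality of a reverse information projection and propose growth-oriented querying. Zhou et al. (2026) derive labelling designs for sequential decisions, with Neyman allocation as a limit. Our oracle bet is a likelihood ratio of the reverse-projection kind, and our focus is the cost of learning it. Lee and Valiant (2021) study a related tradeoff between sampling new coins and resampling old ones, for estimating a mixture proportion.

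**Pure Exploration.** Our problem is half-space identification with prompts as arms. Juneja and Krishnasamy (2019), building on Garivier and Kaufmann (2016), characterize its optimal rate and allocation and attain them as $\alpha\downarrow0$. The rate $\Gamma$ and the oracle sampling weights below are theirs. Russac et al. (2021) prove asymptotic optimality for weighted subpopulations, using a stopping threshold that grows linearly with their number. Degenne et al. (2019) give general finite-confidence bounds whose remainders grow with the number of arms. None of these results determines the cost of learning the allocation. The use of random permutations and easier instances in our lower bound follows Simchowitz et al. (2017) and Chen et al. (2017).

**Sequential Hypothesis Testing.** Ville's (1939) inequality states that a nonnegative supermartingale starting from one ever reaches $1/\alpha$ with probability at most $\alpha$. We use mixtures of betting supermartingales (Waudby-Smith and Ramdas, 2024) and augmented inverse-probability scores (Robins et al., 1994). An iterated logarithm of the inverse gap cannot be avoided uniformly over gaps, even with one prompt (Farrell, 1964).

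## 3 Optimal Evaluation Using Pairwise Comparisons

We first construct the pairwise evaluator and bound its cost from both sides. We then use it for ranking.

**Problem Setup.** Let $\mathcal X$ contain $K$ prompts with a known target distribution $p(x)>0$, and write $\langle f\rangle=\sum_xp(x)f(x)$. At time $t$, the evaluator chooses $X_t$ and receives $Y_t\in\{0,1\}$ with
$$
\mathbb P(Y_t=1\mid\mathcal F_{t-1},X_t=x)=\pi(x)\in[0,1].
$$
Prompts may be judged repeatedly, as in the model underlying (1). An evaluator is *$\alpha$-correct* if, for every $\pi$ with $\langle\pi\rangle\ne1/2$, it returns the inferior model with probability at most $\alpha$. Put
$$
\mu=\langle\pi\rangle,\qquad \Delta=|\mu-1/2|>0,\qquad B=\log(1/\alpha).
$$
Our $\Delta$ is half the gap used by Basu Roy Chowdhury et al. By symmetry, we state definitions and proofs for $\mu>1/2$.

Let $s(u)=\min\{u,1-u\}$. We call $s_x=s(\pi(x))$ the **dissent probability** of prompt $x$, and set $A=\langle\sqrt{s(\pi)}\rangle$. The Bernoulli KL divergence is denoted by $\mathrm{kl}$.

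### 3.1 Optimal Pairwise Evaluation

**The evidence rate.** For $\gamma>0$, define
$$
d_\gamma(u)=u-\min\{\theta\in[0,1]:\mathrm{kl}(u,\theta)\le\gamma\}.
$$
The average $\langle d_\gamma(\pi)\rangle$ increases continuously and strictly from $0$ to $\mu$. The **optimal rate** $\Gamma$ is the unique solution of
$$
\langle d_\Gamma(\pi)\rangle=\Delta.\tag{2}
$$

**Choosing prompts and bets.** Given a rate $\gamma$ and a guess $v:\mathcal X\to[0,1]$ that is not identically zero, set
$$
\theta=v-d_\gamma(v),\qquad b=\frac{v-\theta}{\theta(1-\theta)},\qquad \lambda=\langle1/b\rangle^{-1},\qquad q=\lambda p/b,
$$
with $1/b(x)=0$ when $v(x)=0$. The **bet $(\gamma,v)$** draws $X\sim q$ and multiplies the evidence by
$$
\Phi=e^{\lambda(\langle\theta\rangle-1/2)}\bigl\{1+b(X)(Y-\theta(X))\bigr\}.\tag{3}
$$
The term in braces is the likelihood ratio of $\mathrm{Bernoulli}(v(X))$ to $\mathrm{Bernoulli}(\theta(X))$. We first consider known preferences.

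**Proposition 3.1 (Oracle cost).** *Let $\mu>1/2$ and $\alpha\in(0,1)$.*

1. *Repeating the bet $(\Gamma,\pi)$ until the evidence reaches $1/\alpha$ is $\alpha$-correct and has expected cost at most $(B+10)/\Gamma$ under $\pi$.*
2. *Every $\alpha$-correct evaluator has expected cost at least $(B-1)/\Gamma$ under $\pi$.*
3. *If $\mu<1$, then $\Gamma\ge G^\star$, strictly unless $\pi$ is constant. Moreover, $G^\star\le4\Delta^2$ and $\Gamma/G^\star\ge1/(32A^2+16\Delta)$.*

Part 2 is the standard change-of-measure bound. Since sampling from $p$ already gives rate $\mathrm{kl}(\mu,1/2)\ge2\Delta^2$, part 3 shows that the oracle in (1) gains at most a factor of two over it. The gain from $\Gamma$ is unbounded as $A$ and $\Delta$ decrease.

**Learning the bet.** Fix $\varepsilon\in(0,1]$ and put $\kappa=\varepsilon/1000$. Round $k=1,2,\ldots$ has $n=2^k$ judgments and makes its choices from its own data only.

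1. *Screen.* Judge each prompt $m_x=\lfloor\kappa np(x)\rfloor$ times. Let $\widehat\pi(x)$ be the average label, or $1/2$ if $m_x=0$. Put $\widehat s=s(\widehat\pi)$ and $\widehat A=\langle\sqrt{\widehat s}\rangle$.

2. *Estimate.* Draw $\lceil\kappa n\rceil$ prompts from $\widehat q=p(1+\sqrt{\widehat s}/\widehat A)/2$, taking $\widehat q=p$ if $\widehat A=0$. Let $\widehat\Delta$ be the average of the scores
$$
R=\langle\widehat\pi\rangle-\frac12+\frac{p(X)}{\widehat q(X)}\{Y-\widehat\pi(X)\}.
$$

3. *Bet.* If $\widehat\Delta>0$, set
$$
\gamma=\max\bigl\{g\in(0,1]:\langle d_g(\widehat\pi)\rangle\le(1-10\kappa)\widehat\Delta\bigr\},\qquad
\eta=\min\{1/2,\ \kappa^2\widehat\Delta^2/\gamma\}.
$$
Let $v$ be $\widehat\pi$ clipped to $[\eta,1-\eta]$. Spend the rest of the round on the bet $(\gamma,v)$, in direction $+$. If $\widehat\Delta<0$, do the same in direction $-$, using $1-Y$, $1-\widehat\pi$ and $-\widehat\Delta$. If $\widehat\Delta=0$, sample from $p$ without betting.

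**E-processes and stopping.** Let $\Pi^\pm_{k,t}$ be the product of all factors (3) in direction $\pm$ from the start of round $k$ through time $t$. Let $F^\pm_{k,i,t}$ be the product of $1\pm2^{-i}R$ over the scores of round $k$ observed by time $t$. Empty products equal one. Define
$$
E_t^\pm=\sum_{k\ge1}\frac1{2k(k+1)}\Bigl\{\Pi^\pm_{k,t}+\frac1k\sum_{i=3}^{k+2}F^\pm_{k,i,t}\Bigr\}.\tag{4}
$$
The evaluator stops at $\tau_\alpha=\inf\{t:\max(E_t^+,E_t^-)\ge1/\alpha\}$ and declares a direction whose process has crossed. The products $\Pi$ supply the sharp rate once screening is accurate. The products $F$ allow stopping before that point.

**Lemma 3.1.** *$E^+$ is a nonnegative supermartingale when $\mu\le1/2$, and $E^-$ is one when $\mu\ge1/2$. Both start from one, so the evaluator is $\alpha$-correct.*

**The discovery cost.** For $n,h>0$, let
$$
W(n)=\sum_{x:\,np(x)<1}p(x)+\sum_{x:\,np(x)\ge1}p(x)\,s_xe^{-np(x)s_x},\qquad
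D(h)=\min\{n>0:hW(n)\le n\Delta^2\}.\tag{5}
$$
Suppose $n$ judgments are spread according to $p$. The first sum is the mass of prompts that receive none. The second measures the variance on prompts whose judgments are unanimous by chance. Thus $D(h)$ is the budget at which this undiscovered variance is small enough for a test at level $e^{-h}$.

The function $W$ is nonincreasing and right-continuous, and $W(n)\le\min\{1,K/n\}$. Consequently,
$$
D(h)\le\min\bigl\{h/\Delta^2,\ \sqrt{Kh}/\Delta\bigr\},\qquad D(ah)\le aD(h)\quad(a\ge1).\tag{6}
$$
For a fixed population, $W$ eventually decays exponentially, so $D(h)=O(\log h)$ as $h\to\infty$.

**Pairwise sample complexity.** Write $\Lambda_0=\log\log(8/\Delta)\ge1$.

**Theorem 3.1 (Sample complexity).** *There is a universal constant $C$ such that, for every $p$, every $\pi$ with $\mu\ne1/2$, every $\varepsilon\in(0,1]$ and every $\alpha\in(0,1)$,*
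$$
\mathbb E[\tau_\alpha]\le(1+\varepsilon)\frac B\Gamma+\frac C{\varepsilon^7}\Bigl\{\frac{\Lambda_0}\Gamma+D(B+\Lambda_0)\Bigr\}.\tag{7}
$$
*Moreover, for $\beta\in(0,1)$ and $\Lambda=\Lambda_0+\log(2/\beta)$, with probability at least $1-\beta$,*
$$
\tau_\alpha\le(1+\varepsilon)\frac B\Gamma+\frac C{\varepsilon^7}\Bigl\{\frac\Lambda\Gamma+D(B+\Lambda)\Bigr\}.\tag{8}
$$

Taking $\varepsilon=\min\{1,B^{-1/8}\}$ gives $\mathbb E[\tau_\alpha]\sim B/\Gamma$ on every fixed population. For nonconstant $\pi$, this evaluator therefore satisfies a bound of the form (1) without knowing $\pi$, and has a strictly smaller leading cost. The proof controls only the *average* screening error, which avoids a union bound over prompts. It appears in Appendices A.4–A.6.

**Is the discovery cost necessary?** Proposition 3.1 rules out such a lower bound at a single known $\pi$. We therefore consider the populations that are no harder than $\pi$:
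$$
\mathcal C(\pi)=\bigl\{\pi':\ \langle\pi'\rangle=\mu,\quad \Gamma_{\pi'}\ge\Gamma_\pi,\quad W_{\pi'}(2n)\le W_\pi(n)\text{ for all }n>0\bigr\}.
$$
This class contains $\pi$. Each member has the same win rate, oracle cost at most $(B+10)/\Gamma_\pi$, and discovery cost at most twice that of $\pi$.

**Theorem 3.2 (Matching lower bound).** *There is a universal $c>0$ with the following property. Let $p$ be uniform, let $\mu\ne1/2$ and let $\alpha\le1/8$. Every $\alpha$-correct evaluator, even one designed with knowledge of $\pi$, satisfies*
$$
\sup_{\pi'\in\mathcal C(\pi)}\mathbb E_{\pi'}[\tau]\ge c\Bigl\{\frac B{\Gamma_\pi}+D_\pi(B)\Bigr\}.
$$

If also $\alpha\le1/\log(8/\Delta)$, then $\Lambda_0\le B$. The two theorems and (6) then give
$$
\inf_{\alpha\text{-correct}}\ \sup_{\pi'\in\mathcal C(\pi)}\mathbb E_{\pi'}[\tau]\ \asymp\ \frac B{\Gamma_\pi}+D_\pi(B),\tag{9}
$$
with universal constants. Our evaluator with $\varepsilon=1$ attains this order simultaneously for all such $\pi$.

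### 3.2 The Ranking Algorithm

We use the sorting interface of Basu Roy Chowdhury et al. (2026). A sorter requests at most $M$ pairs from a candidate set $\mathcal E$ of non-tied pairs. Each pair $e$ is evaluated at most once, with fresh judgments and a fixed tolerance $\alpha_e$. Let $\overline T_e$ be the right side of (7) for that pair.

**Theorem 3.3 (Sample complexity of ranking).** *If $\sum_e\alpha_e\le\delta$, then with probability at least $1-\delta$ the sorter returns the ordering it would return given the true winners. Its total cost $N$ satisfies*
$$
\mathbb E[N]\le\mathbb E\Bigl[\sum_{e\text{ evaluated}}\overline T_e\Bigr]\le M\max_{e\in\mathcal E}\overline T_e.
$$

This replaces the oracle rates $G_e^\star$ in their Theorem 3.2 by $\Gamma_e/(1+\varepsilon)$, without knowledge of any preference probabilities.

## 4 Examples

We evaluate the bounds analytically on three families with uniform $p$.

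**Widespread disagreement.** Suppose $A$ is bounded below by a constant. Then $\Gamma\asymp\Delta^2$ by Lemma A.2. Equation (6) and the arithmetic–geometric mean inequality turn (7) into
$$
\mathbb E[\tau_\alpha]\le(1+2\varepsilon)B/\Gamma+O_\varepsilon(K+\Lambda_0/\Delta^2).
$$
Learning costs $O_\varepsilon(1)$ judgments per prompt, however small the gap. A stopping threshold with an additive term of order $K$ would instead contribute $K/\Delta^2$ to the bound.

**Deterministic labels.** If $\pi(x)\in\{0,1\}$, then $\Gamma=\log(2\mu)\asymp\Delta$ and $D(B)=\min\{K,B/\Delta^2\}$. These populations are excluded from (1). Its authors exhibit one, with unequal weights, on which their oracle has infinite expected cost.

**Rare dissent.** Let $\Delta$ be small, $B\ge\max\{\Lambda_0,\log8\}$ and $K\asymp B/\Delta$. Give a fraction of order $\Delta^{1/3}$ of the prompts a preference probability of order $\Delta^{1/3}$, and make the others deterministic. Then $A^2\asymp\Delta$, and
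$$
\frac B\Gamma\asymp K\asymp\frac B\Delta,\qquad D(B)\asymp\frac B{\Delta^{4/3}},\qquad \frac B{G^\star}\asymp\frac B{\Delta^2}.
$$
By (9), the local minimax cost is of order $B/\Delta^{4/3}$. It is polynomially smaller than the leading term in (1), and polynomially larger than the asymptotic optimum plus one judgment per prompt.

## 5 Conclusion

The cost of pairwise evaluation separates into the cost of collecting evidence at the optimal rate and the cost of discovering where annotators disagree. One evaluator achieves both without prior knowledge of the preferences. The upper bound covers all target distributions, while the matching lower bound is proved for uniform targets. We have not optimized the constants or the power of $\varepsilon$, and we make no empirical claims. A matching lower bound for unequal weights remains open.

## References

- S. Basu Roy Chowdhury, R. Kidambi, A. Dubey, A. Ahmed and Y. Alimohammadi. Sample efficient ranking of language models using pairwise comparisons. arXiv:2611.36603, 2026.
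- A. Carpentier and R. Munos. Finite time analysis of stratified sampling for Monte Carlo. *NeurIPS*, 2011.
- L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.
- R. Degenne, W. M. Koolen and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- C.-Y. Hsu and S. Shekhar. Efficient sequential evaluation of large language models. arXiv:2607.17409, 2026.
- S. Juneja and S. Krishnasamy. Sample complexity of partition identification using multi-armed bandits. *COLT*, 2019.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
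- G. Lorden. On excess over the boundary. *Ann. Math. Statist.*, 1970.
- J. Neyman. On the two different aspects of the representative method. *J. Royal Statist. Soc.*, 1934.
- J. M. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
- Y. Russac, C. Katsimerou, D. Bohle, O. Cappé, A. Garivier and W. M. Koolen. A/B/n testing with control in the presence of subpopulations. *NeurIPS*, 2021.
- M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
- J. V. Spertus, M. Sridhar and P. B. Stark. Sequential stratified inference for the mean. arXiv:2409.06680, 2024.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. Royal Statist. Soc. B*, 2024.
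- T. Yu, X. Zhai and S. Sra. Near optimal stratified sampling. arXiv:1906.11289, 2019.
- D. Zhou, J. Xie and Y. Liu. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416, 2026.

## A Analysis of Pairwise Evaluation

We establish validity, record the properties of the rate, and analyze the oracle. We then bound the screening error, convert it into evidence growth, and derive the stopping cost. The lower bound comes last.

Throughout, $V=\Delta^2/\Gamma$, and sampling is continued beyond the stopping time for the purpose of analysis.

### A.1 Validity of the evaluator

*Proof of Lemma 3.1.* The factor (3) is nonnegative. We have $qb=\lambda p$ where $v>0$, and $\theta=0$ elsewhere. Therefore
$$
\mathbb E[\Phi]=e^{\lambda(\langle\theta\rangle-1/2)}\bigl\{1+\lambda\langle(\pi-\theta)\mathbf 1_{v>0}\rangle\bigr\}\le e^{\lambda(\mu-1/2)}.\tag{10}
$$
Each score has conditional mean $\mu-1/2$, and $|R|\le5/2$ because $\widehat q\ge p/2$. When $\mu\le1/2$, each factor $1+2^{-i}R$ with $i\ge3$ is thus positive and has conditional mean at most one.

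The weights in (4) sum to one, so $E^+$ is a nonnegative supermartingale starting from one. The other direction is symmetric. Ville's inequality gives $\alpha$-correctness. ∎

### A.2 Properties of the evidence rate

We have $d_\gamma(0)=0$ and $d_\gamma(1)=1-e^{-\gamma}$. Joint convexity of $\mathrm{kl}$ makes $d_\gamma(u)$ jointly concave in $(\gamma,u)$.

For $u>0$, abbreviate $d=d_\gamma(u)$, $\theta=u-d$ and $b=d/\{\theta(1-\theta)\}$. Then $0<\theta<u$ and $\mathrm{kl}(u,\theta)=\gamma$. Implicit differentiation gives
$$
\partial_\gamma d_\gamma(u)=\frac1b,\qquad 1-d_\gamma'(u)=\frac{\operatorname{logit}u-\operatorname{logit}\theta}b,\tag{11}
$$
where the prime denotes differentiation in $u$ and the second identity requires $u<1$.

**Lemma A.1.** *For $\gamma>0$ and $u,u'\in[0,1]$:*

1. *$d_\gamma(u)\le\sqrt{2\gamma s(u)}+2\gamma$ and $\sqrt{\gamma s(u)}\le2d_\gamma(u)+\gamma/2$.*
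2. *$|d_\gamma(u)-d_\gamma(u')|\le\sqrt{2\gamma|u-u'|}$.*
3. *$|d_\gamma'(u)|\le\sqrt{2\gamma/s(u)}$ when $0<u<1$.*

*Proof.* **Step 1: Bound the displacement.** The case $u=0$ is immediate. Otherwise, bounding the denominator in
$$
\gamma=\int_\theta^u\frac{u-w}{w(1-w)}\,dw
$$
gives
$$
d^2\le2\gamma\min\{u,\ s(u)+d,\ \theta(1-\theta)+d\}.\tag{12}
$$
The middle term yields the first claim in part 1.

The chi-square bound on KL gives $\gamma\le d^2/\{\theta(1-\theta)\}$, and $\theta(1-\theta)\ge(s(u)-d)/2$. Hence $\gamma s(u)\le2d^2+\gamma d\le(2d+\gamma/2)^2$.

**Step 2: Bound increments.** By concavity, an increment of $d_\gamma$ over an interval of length $h$ lies between $d_\gamma(1)-d_\gamma(1-h)$ and $d_\gamma(h)$. The latter is at most $\sqrt{2\gamma h}$ by (12).

For the former, the case $h=1$ is immediate, so take $u=1-h\in(0,1)$. The power series of the logarithm shows that $-u\log(1-d/u)\ge-\log(1-d)$. The equation $\mathrm{kl}(u,u-d)=\gamma$ then implies
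$$
-\log(1-d)\le\gamma+h\log(1+d/h).
$$
Using $\log(1+z)\le z/\sqrt{1+z}$ and (12), we obtain
$$
d\le1-e^{-\gamma}+h\log(1+d/h)\le d_\gamma(1)+d\sqrt{\frac h{h+d}}\le d_\gamma(1)+\sqrt{2\gamma h}.
$$
This proves part 2. Part 3 follows because $d_\gamma'(u)$ lies between the slopes of the chords over $[u,1]$ and $[0,u]$. ∎

**Lemma A.2.** *We have $2\Delta^2\le\Gamma\le\log(2\mu)\le2\Delta$, and*
$$
V\le\tfrac12,\qquad \Delta\le2V,\qquad \Gamma\le4V,\qquad A^2/9\le V\le8A^2+4\Delta.\tag{13}
$$
*The concave function $f(\gamma)=\langle d_\gamma(\pi)\rangle$ satisfies $\Gamma f'(\Gamma)\ge\Delta/6$.*

*Proof.* Pinsker's inequality gives $d_\Gamma\le\sqrt{\Gamma/2}$, and concavity gives $d_\Gamma(u)\ge u(1-e^{-\Gamma})$. Averaging these proves the bounds on $\Gamma$ and hence the first three claims in (13).

Averaging Lemma A.1(1) gives
$$
A\sqrt\Gamma\le2\Delta+\Gamma/2\le3\Delta,\qquad \Delta\le A\sqrt{2\Gamma}+2\Gamma.
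$$
One of the last two summands is at least $\Delta/2$, which completes (13).

Finally, take $\gamma=\Gamma$ and $u=\pi(x)$. Equation (12) gives $\Gamma/b\ge d/2-\Gamma$, while $d\le1-\theta$ gives $1/b\ge\theta$. Both also hold at $u=0$. Since $\langle\theta\rangle=1/2$, (11) yields
$$
\Gamma f'(\Gamma)\ge\max\{\Delta/2-\Gamma,\ \Gamma/2\}\ge\Delta/6.\qquad∎
$$

### A.3 Expected sample cost of the oracle

*Proof of Proposition 3.1.* **Step 1: Upper bound.** Validity follows from (10). For the bet $(\Gamma,\pi)$ we have $\langle\theta\rangle=1/2$, so the increments $z=\log\Phi$ are i.i.d. with mean $\Gamma$. Since $1/\lambda=f'(\Gamma)$, Lemma A.2 gives
$$
\mathbb E[z_+^2]\le2\,\mathbb E[e^z-1-z]=2(\lambda\Delta-\Gamma)\le10\Gamma.
$$
Lorden (1970, Theorem 1) shows that a random walk with i.i.d. increments $z$ of positive mean has expected overshoot at most $\mathbb E[z_+^2]/\mathbb E[z]$ over any nonnegative level. Wald's identity now gives $\Gamma\,\mathbb E[\tau]\le B+10$.

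**Step 2: Lower bound.** We may assume $\alpha<1/2$ and $\mathbb E[\tau]<\infty$. For $\gamma>\Gamma$, the population $\pi-d_\gamma(\pi)$ has win rate below $1/2$. Each judgment has divergence at most $\gamma$ between $\pi$ and this population. The chain rule and data processing, as in Kaufmann et al. (2016), give
$$
\gamma\,\mathbb E[\tau]\ge\mathrm{kl}(1-\alpha,\alpha)\ge\log\frac1{2.4\alpha}\ge B-1.
$$
Let $\gamma\downarrow\Gamma$.

**Step 3: Compare the rates.** Put $\theta=\pi-d_\Gamma(\pi)$, $c(\theta)=2\mu\theta+2(1-\mu)(1-\theta)$ and $\psi(\theta)=2\mu\theta/c(\theta)$. At each prompt,
$$
\pi\log(2\mu)+(1-\pi)\log\{2(1-\mu)\}=\mathrm{kl}(\pi,\theta)-\mathrm{kl}(\pi,\psi(\theta))+\log c(\theta).
$$
Exponentiating and averaging gives $e^{G^\star}\le e^\Gamma\langle c(\theta)\rangle=e^\Gamma$.

Equality forces $\pi=\psi(\theta)$, and hence $\langle\psi(\theta)\rangle=\mu=\psi(\langle\theta\rangle)$. As $\psi$ is strictly concave, $\theta$ and $\pi$ are then constant.

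Lastly, the weighted arithmetic–geometric mean inequality gives $e^{G^\star}\le\langle c(\pi)\rangle=1+4\Delta^2$. Together with (13), this proves the remaining claims. ∎

### A.4 Screening and estimation error

Fix a round of length $n$. Define the excess screening error and its average by
$$
\xi_x=\bigl(|\widehat\pi(x)-\pi(x)|-\kappa^2s_x\bigr)_+,\qquad U=\langle\xi\rangle.
$$
Since $s$ is 1-Lipschitz and $A\le3\sqrt V$,
$$
|\widehat\pi-\pi|\le2\kappa^2\widehat s+2\xi,\qquad
\bigl\langle\sqrt{|\widehat\pi-\pi|}\bigr\rangle\le3\kappa\sqrt V+\sqrt U,\qquad
\widehat A\le3(1+\kappa)\sqrt V+\sqrt U.\tag{14}
$$
Call the round **good** if $U\le\kappa^2V$ and $|\widehat\Delta-\Delta|\le\kappa\Delta$.

**Lemma A.3.** *Write $\overline W=W(\kappa^5n/8)$.*

1. *For $y>0$, with probability at least $1-e^{-y}$, we have $U\le9\overline W/\kappa^2+4y/(\kappa^3n)$.*
2. *Given the screening data, $\mathbb E[R^2]\le129V+12U$.*
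3. *If $\overline W\le\kappa^4V/18$, the round is good with probability at least $1-3e^{-\kappa^5n\Gamma/32}$.*

*Proof.* **Step 1: Bound one prompt's contribution.** Suppose $m_x\ge1$. Let $S\sim\mathrm{Bin}(m_x,s_x)$ count its dissenting labels, and put $a=m_xs_x$ and $\omega=\kappa^2/2$. Then $m_x\xi_x=(|S-a|-\kappa^2a)_+$. The binomial bound $\mathbb E e^{\pm\omega(S-a)}\le e^{a\omega^2}$ gives
$$
\mathbb E e^{\omega m_x\xi_x}\le1+2e^{-\kappa^4a/4}.
$$
If $a<1$, use $m_x\xi_x\le S+a$ instead, which gives $\mathbb E e^{\omega m_x\xi_x}\le e^{3\omega a}\le1+a$. In both cases,
$$
\log\mathbb E e^{\omega m_x\xi_x}\le2ae^{-\kappa^4a/4}\le2\kappa np(x)s_xe^{-\kappa^5np(x)s_x/8},
$$
because $\kappa np(x)/2\le m_x\le\kappa np(x)$.

**Step 2: Sum over prompts.** By independence and Markov's inequality, with probability at least $1-e^{-y}$,
$$
\sum_xm_x\xi_x\le\frac2{\kappa^2}(2\kappa n\overline W+y).
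$$
Screened prompts have $p(x)\le2m_x/(\kappa n)$. Unscreened prompts have total mass at most $\overline W$, and $\xi_x\le1$. This proves part 1.

**Step 3: Bound the score variance.** By (14),
$$
\mathbb E[(Y-\widehat\pi(x))^2\mid X=x]\le\widehat s(x)+|\pi(x)-\widehat\pi(x)|\le2\widehat s(x)+2\xi_x.
$$
Also, $p/\widehat q\le2$ and $(p/\widehat q)\widehat s\le2\widehat A\sqrt{\widehat s}$. Thus $\operatorname{Var}(R)\le4\widehat A^2+4U$. Part 2 follows from $\widehat A^2\le32V+2U$ and $\Delta^2\le V$.

**Step 4: Obtain a good round.** Apply part 1 with $y=\kappa^5nV/8\ge\kappa^5n\Gamma/32$. Under the hypothesis of part 3, it gives $U\le\kappa^2V$.

On this event, the scores have variance at most $130V$, and $|R-\Delta|\le3$. Bernstein's inequality bounds the conditional probability of $|\widehat\Delta-\Delta|>\kappa\Delta$ by
$$
2\exp\Bigl\{-\frac{\kappa^3n\Delta^2}{260V+2\kappa\Delta}\Bigr\}\le2e^{-\kappa^3n\Gamma/261}\le2e^{-\kappa^5n\Gamma/32}.\qquad∎
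$$

### A.5 Evidence growth under a learned bet

**Lemma A.4.** *Let $\zeta=\kappa^4/17$. A good round bets in direction $+$. Given its screening and estimation data, each factor satisfies*
$$
\mathbb E[\Phi^{-\zeta}]\le\exp\{-\zeta(1-103\kappa)\Gamma\}.
$$

*Proof.* **Step 1: Locate the learned rate.** Lemma A.1(2), (14) and $\sqrt{\Gamma V}=\Delta$ give
$$
|\langle d_g(\widehat\pi)\rangle-f(g)|\le\sqrt{2\Gamma}\cdot4\kappa\sqrt V\le6\kappa\Delta\qquad(g\le\Gamma).
$$
The target $(1-10\kappa)\widehat\Delta$ lies in $[(1-11\kappa)\Delta,(1-9\kappa)\Delta]$. We have $f(\Gamma)=\Delta$, while concavity and Lemma A.2 give $f((1-102\kappa)\Gamma)\le(1-17\kappa)\Delta$. Therefore
$$
(1-102\kappa)\Gamma\le\gamma\le\Gamma.
$$
Since $\kappa\le10^{-3}$, the cap on $\eta$ is inactive, and
$$
\kappa^2V/2\le\eta\le2\kappa^2V,\qquad \sqrt{2\gamma\eta}\le1.5\kappa\Delta,\qquad \gamma/\eta\le8/\kappa^2.\tag{15}
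$$

**Step 2: Compute the growth exactly.** Put $z=\log\{1+b(X)(Y-\theta(X))\}$. By (11), its mean at a given prompt is
$$
\gamma+(\pi-v)(\operatorname{logit}v-\operatorname{logit}\theta)=\gamma+b(\pi-v)\{1-d_\gamma'(v)\}.
$$
Averaging under $q=\lambda p/b$ gives
$$
G:=\mathbb E[\log\Phi]=\gamma+\lambda(\Delta-T),\qquad T=\langle d_\gamma(v)+d_\gamma'(v)(\pi-v)\rangle.\tag{16}
$$
Because $\mathbb E[e^z-1]=\lambda(\mu-\langle\theta\rangle)$, we also have
$$
\mathbb E[e^z-1-z]=\lambda\Delta-G.\tag{17}
$$

**Step 3: Control the tangent term.** Clipping ensures $|v-\widehat\pi|\le\eta$ and $s(v)=\max\{\widehat s,\eta\}$. Lemma A.1(2) gives
$$
\langle d_\gamma(v)\rangle\le(1-9\kappa)\Delta+\sqrt{2\gamma\eta}\le(1-7.5\kappa)\Delta.
$$
In a good round, $\widehat A\le4\sqrt V$. Lemma A.1(3), (14) and (15) therefore give
$$
\begin{aligned}
\langle|d_\gamma'(v)|\,|\pi-v|\rangle
&\le\sqrt{2\gamma}\,\bigl\{\sqrt\eta+2\kappa^2\widehat A+2U/\sqrt\eta\bigr\}\\
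&\le(1.5\kappa+12\kappa^2+4\kappa)\Delta\le6\kappa\Delta.
\end{aligned}
$$
Thus $T\le(1-\kappa)\Delta$, and (16) yields $G\ge\gamma+\kappa\lambda\Delta$.

**Step 4: Control downward fluctuations.** When $Y=1$, we have $z>0$. When $Y=0$, we have $z\ge-d_\gamma(v)/s(v)$. By Lemma A.1(1) and (15), in either case
$$
z\ge-z_0,\qquad z_0=4/\kappa+16/\kappa^2.
$$
For such $z$, we have $z^2\le(2+z_0)(e^z-1-z)$. This is immediate for $z\ge0$. For $z=-y<0$, it follows from $(2+y)e^{-y}\ge2-y$. Hence (17) gives
$$
\mathbb E[z^2]\le17\lambda\Delta/\kappa^2\le17G/\kappa^3.
$$
Since $-\zeta z\le1$, we have $e^{-\zeta z}\le1-\zeta z+\zeta^2z^2$. It follows that
$$
\mathbb E[\Phi^{-\zeta}]\le\exp\{-\zeta G+\zeta^2\mathbb E[z^2]\}\le e^{-\zeta(1-\kappa)G}.
$$
Finally, use $G\ge\gamma\ge(1-102\kappa)\Gamma$. ∎

### A.6 Sample cost of the learned evaluator

*Proof of Theorem 3.1.* We show that one of the products in (4) crosses its threshold by the claimed time. Which product does so depends on the undiscovered variance.

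**Step 1: Fix a budget.** Put $L=B+\Lambda$ and $D=D(L)$. For a sufficiently large universal constant $C_0$, let
$$
t=\bigl\lceil(1+\varepsilon)B/\Gamma+C_0\kappa^{-7}(\Lambda/\Gamma+D)\bigr\rceil.
$$
Choose $n_0=2^{k_0}\in(\kappa t/2,\kappa t]$. Then $\kappa n_0\ge1$, round $k_0$ ends before time $t$, and $\kappa^5n_0/8\ge D$. By (5),
$$
W_0:=W(\kappa^5n_0/8)\le D\Delta^2/L.\tag{18}
$$
Every product with index $k_0$ has weight at least $e^{-J}$ in (4), where $J=\log(4k_0^3)$. It suffices for one of them to reach $e^{B+J}$.

Lemma A.2 and (6) give $t\le3C_0\kappa^{-7}L/\Delta^2$. Since $k_0\le\log_2t$, we get $J\le O(1)+3\log(C_0/\kappa)+3\log L+3\Lambda_0$. Using $3\log L\le\kappa L+3\log(3/\kappa)$, we obtain
$$
J\le\kappa B+C_1\Lambda\log(C_0/\kappa)\tag{19}
$$
for a universal $C_1$ independent of $C_0$.

**Step 2: Suppose $W_0\le\kappa^4V/18$.** Lemma A.3(3) applies to every round from $k_0$ onward. The probability that any of these rounds is not good is at most
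$$
3\sum_{j\ge0}\exp\{-2^j\kappa^5n_0\Gamma/32\}\le6e^{-C_0\Lambda/64}\le e^{-\Lambda}.
$$
Earlier rounds use fewer than $n_0\le\kappa t$ judgments. A later round of length $n$ spends at most $3\kappa n$ on screening and estimation. The rounds begun by time $t$ have total length at most $4t$. Thus at least $(1-13\kappa)t$ betting steps occur from round $k_0$ through time $t$.

Condition on the screening and estimation data of these rounds. Rounds use separate data, so the betting factors are conditionally independent. If all these rounds are good, Lemma A.4 and Markov's inequality give
$$
\mathbb P\bigl(\Pi^+_{k_0,t}<e^{B+J}\bigr)\le\exp\bigl\{\zeta\,[B+J-(1-116\kappa)t\Gamma]\bigr\}.
$$
Since $\varepsilon=1000\kappa\le1$, we have
$$
(1-116\kappa)t\Gamma\ge(1+\kappa)B+C_0\kappa^{-7}\Lambda/2.
$$
By (19), the conditional probability is at most $e^{-\Lambda}$ for large $C_0$, uniformly in $\kappa$. Hence $\mathbb P(\tau_\alpha>t)\le2e^{-\Lambda}\le\beta$.

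**Step 3: Suppose $W_0>\kappa^4V/18$.** We use the scores of round $k_0$. Apply Lemma A.3(1) with $y=\Lambda$, and note that $48\Lambda/(\kappa^3n_0)\le96\Gamma/C_0\le V$. With probability at least $1-e^{-\Lambda}$,
$$
\sigma^2:=129V+12U\le130V+108W_0/\kappa^2\le2400\kappa^{-4}W_0.
$$
Condition on screening data satisfying this bound. By (18) and (19), for large $C_0$,
$$
Q:=\frac{\kappa n_0\Delta^2}{16\sigma^2}\ge\frac{C_0L}{76800\,\kappa}\ge L+J.
$$
Choose the integer $i$ with $\Delta/(8\sigma^2)<2^{-i}\le\Delta/(4\sigma^2)$. Since $\sigma^2\ge64\Delta$, we have $i\ge3$. Since $Q\ge1$, we have $2^i\le n_0$. This bet is therefore included in (4).

For $w\ge-1/2$, we have $(1+w)^{-1}\le1-w+2w^2$. Lemma A.3(2) then gives
$$
\mathbb E[(1+2^{-i}R)^{-1}]\le1-2^{-i}\Delta+2\cdot4^{-i}\sigma^2\le e^{-\Delta^2/(16\sigma^2)}.
$$
Markov's inequality yields $\mathbb P(F^+_{k_0,i,t}<e^{B+J})\le e^{B+J-Q}\le e^{-\Lambda}$. Again $\mathbb P(\tau_\alpha>t)\le\beta$, which proves (8).

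**Step 4: Integrate the tail.** For $\beta=e^{-y}$, we have $\Lambda\le(2+y)\Lambda_0$. By (6),
$$
\Lambda/\Gamma+D(B+\Lambda)\le(2+y)\{\Lambda_0/\Gamma+D(B+\Lambda_0)\}.
$$
Integrating (8) over $y>0$ and enlarging $C$ proves (7). ∎

### A.7 A lower bound on the discovery cost

The next lemma shows that an evaluator cannot count noisy prompts accurately while many of them look deterministic.

Fix a block of $N+Z$ prompts, and fix the preferences outside it. Under $\mathbb P_j$, a uniformly random set of $N+j$ prompts in the block has preference probability $u\in(0,1]$, and the other $Z-j$ have probability zero. Call these prompts *marked* and *blank*. For $a\in(0,1/2]$ and an integer $\ell\ge0$, put
$$
r_1=(1-a)(1-u)^\ell,\quad r_0=1-a,\quad \nu_1=Nr_1,\quad \nu_0=Zr_0,\quad \chi=\max_{i\in\{0,1\}}\frac{j^2(1-r_i)}{\nu_i},
$$
with $0^0=1$.

**Lemma A.5.** *Suppose $\min_i\nu_i\ge\max\{256,4|j|\}$, $Za\ge64$ and $t\le(\ell+1)Za/2$. Every event $E$ determined by an evaluator's first $t$ judgments and internal randomness satisfies*
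$$
\mathbb P_j(E)\ge\bigl(\mathbb P_0(E)-1/8\bigr)e^{-16\sqrt\chi-4\chi}.
$$

*Proof.* **Step 1: Reduce the experiment to three counts.** Generate the marked and blank items, each with an infinite label stream, before assigning them to prompts. Call an item *silent* if its first $\ell$ labels are zero. Independently *list* each silent item with probability $a$, and call the other silent items *hidden*. Let $S$ record the numbers of nonsilent, listed marked and listed blank items.

Order the listed items uniformly at random, followed by the hidden items in uniformly random order. After averaging over the listing coins, this is a uniform order of the silent items.

Assign the nonsilent items to uniformly random prompts in the block. Every other prompt in the block returns $\ell$ zeros. When its next label is requested, assign it the next silent item in the order. By deferred decisions, this generates the experiment $\mathbb P_j$.

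Within $t$ judgments, at most $t/(\ell+1)\le Za/2$ silent items are assigned. If at least $Za/2$ items are listed, no hidden item is used. For such $S$, the conditional law of the first $t$ judgments given $S$ does not depend on $j$.

**Step 2: Identify typical counts.** Under $\mathbb P_0$, the hidden counts $H_1\sim\mathrm{Bin}(N,r_1)$ and $H_0\sim\mathrm{Bin}(Z,r_0)$ are functions of $S$. By Chebyshev's inequality, with probability at least $7/8$,
$$
|H_i-\nu_i|\le4\sqrt{\nu_i(1-r_i)}\qquad(i=0,1).\tag{20}
$$
On this event, at least $Za-4\sqrt{Za}\ge Za/2$ blank items are listed.

**Step 3: Compare their probabilities.** For a value of $S$ satisfying (20), the multinomial formula gives
$$
\frac{\mathbb P_j(S)}{\mathbb P_0(S)}=\frac{(N+j)!\,H_1!\,r_1^{\,j}}{N!\,(H_1+j)!}\cdot\frac{(Z-j)!\,H_0!\,r_0^{-j}}{Z!\,(H_0-j)!}.
$$
Each of the two fractions is a product of $|j|$ terms $\{(\nu_i+lr_i)/(H_i+l)\}^{\pm1}$ with $|l|\le|j|$. In each term, the numerator and denominator are at least $\nu_i/2$. They differ by at most $4\sqrt{\nu_i(1-r_i)}+|j|(1-r_i)$.

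The logarithm of each fraction is therefore at least $-8\sqrt\chi-2\chi$. Summing over the values of $S$ satisfying (20) proves the lemma. ∎

*Proof of Theorem 3.2.* Choose a universal $\rho\in(0,1/12]$ such that
$$
16\sqrt{800\rho B}+3200\rho B\le B/2\qquad\text{for all }B\ge2.
$$
Then choose a universal $C_2$ sufficiently large in terms of $\rho$. Note that $B\ge\log8>2$.

**Step 1: Reduce to a dominant discovery cost.** If $D(B)\le C_2B/\Gamma$, Proposition 3.1(2) proves the claim with $\pi'=\pi$. Otherwise, put $n=D(B)/2$ and $w=W(n)$. Equations (5) and (13) give
$$
1\ge w>\frac{n\Delta^2}B>\frac{C_2V}2\ge\frac{C_2\Delta}4,\qquad n\Delta\ge\frac{C_2B}4,\qquad nw\ge\frac{C_2^2B}{16}.\tag{21}
$$
In particular, $V$, $\Delta$ and $A$ are as small as needed when $C_2$ is large.

Divide the prompts into a low side, $\pi(x)\le1/2$, and a high side. The fraction on each side is within $\Delta+A$ of $1/2$. Call a prompt *quiet* if $s_x\le900V$. Since $A\le3\sqrt V$, Markov's inequality shows that at most $K/10$ prompts are not quiet. Each side therefore contains at least $K/3$ quiet prompts.

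**Step 2: Merging dissent stays within the class.** Take a group of prompts on one side whose dissent probabilities are at most $y\le1/2$ and sum to $S>0$. Suppose $u=S/N\in[y,3/4]$ for an integer $N$. Replace the group's preferences by $N$ values at distance $u$ from that side's endpoint, with all other values at the endpoint.

This operation preserves $\mu$. By concavity of $d_\gamma$, it does not increase $\langle d_\gamma(\pi)\rangle$, so it does not decrease $\Gamma$.

The new nonzero dissent probabilities are at least $y/2$ and sum to at most $S$. For $n'\ge K$, their contribution to $W(2n')$ is at most $Se^{-n'y/K}/K$. This is no more than the old group's contribution to $W(n')$. For $n'<K$, we have $W(n')=1$.

Thus merging disjoint groups, followed by any permutation of the prompts, produces a member of $\mathcal C(\pi)$.

**Step 3: Construct the hard population when $n<K$.** Pair the quiet prompts on each side, and merge each pair with positive total dissent using $N=1$. This leaves at least $\lfloor K/6\rfloor\ge K/7$ prompts with preference one, and at least as many with preference zero.

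On a block containing $\lfloor K/6\rfloor$ of each, use Lemma A.5 with
$$
u=1,\qquad \ell=0,\qquad a=\rho n/K,\qquad j=-\lceil2K\Delta\rceil.
$$
By (21), $K\Delta\ge1$. Hence
$$
\nu_i\ge K/14,\qquad |j|\le3K\Delta,\qquad Za\ge\rho n/7,\qquad \chi\le126\rho n\Delta^2\le126\rho B.
$$
For large $C_2$, the lemma applies with $t=\lfloor\rho^2n/14\rfloor$.

**Step 4: Construct the hard population when $n\ge K$.** Put $m=n/K$, so that $w\le1/m$. Choose a side contributing at least $w/2$ to $W(n)$. Let $S(y)$ be the sum of its dissent probabilities that are at most $y$. Then
$$
\frac{Kw}2\le\int_0^\infty me^{-my}S(y)\,dy\le2\max_{0\le y\le1/2}S(y)e^{-my/2}.
$$
Take a maximizer, and raise it to $1/(2m)$ if it is smaller. This gives $y\in[1/(2m),1/2]$ with $S:=S(y)\ge Kwe^{my/2}/6$. Since $e^{z/4}\ge\max\{1,z/2\}$ for $z\ge0$,
$$
\frac Sy\,e^{-my/4}\ge\max\Bigl\{\frac{Kw}{6y},\frac{nw}{12}\Bigr\}\ge2.\tag{22}
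$$

Merge the prompts counted by $S(y)$, using $N=\lfloor S/y\rfloor\ge S/(2y)$ and $u=S/N\in[y,3y/2]$. They form our block. By (21), quiet prompts have $s_x\le1/(4m)\le y/2$. The number of blank prompts thus satisfies
$$
Z\ge\sum_{x\in\text{block}}(1-s_x/y)\ge K/6.
$$
Set $a=\rho$, $\ell=\lfloor\rho m\rfloor$ and $|j|=\lceil2K\Delta/u\rceil$. On the low side, take $j<0$. On the high side, complement the labels in the block and take $j>0$.

Since $u\le3/4$, we have $(1-u)^\ell\ge e^{-2u\ell}\ge e^{-my/4}$. Using (22) for $\nu_1$, and $w\le1/m\le2y$ for $\nu_0\ge K/12$, we get
$$
\nu_i\ge\max\Bigl\{\frac{Kw}{24y},\frac{nw}{48}\Bigr\},\qquad 1-r_i\le a+\ell u\le4\rho my.
$$
Now $|j|\le1+2K\Delta/y$. For large $C_2$, (21) implies
$$
\frac{|j|}{\nu_i}\le\frac{48}{nw}+\frac{48\Delta}w\le\frac14,\qquad
\chi\le\frac{96}{nw}+768\rho\,\frac{n\Delta^2}w\le800\rho B.
$$
It also implies $\nu_i\ge256$ and $Za\ge\rho nw/6\ge64$. Finally, $(\ell+1)Za/2\ge\rho^2n/12$. Lemma A.5 again applies with $t=\lfloor\rho^2n/14\rfloor$.

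**Step 5: Conclude.** In both constructions, $\mathbb P_0$ is a mixture over $\mathcal C(\pi)$. Every population under $\mathbb P_j$ has win rate at most $\mu-2\Delta<1/2$.

Suppose $\mathbb E_0[\tau]\le t/4$. Let $E$ be the event that the evaluator declares direction $+$ by time $t$. Markov's inequality and correctness give $\mathbb P_0(E)\ge1-1/4-1/8$. Lemma A.5 and the choice of $\rho$ then give
$$
\mathbb P_j(E)\ge\tfrac12e^{-B/2}>\alpha,
$$
contradicting correctness.

Some $\pi'\in\mathcal C(\pi)$ therefore has expected cost greater than $t/4\ge\rho^2D(B)/120$. Since $D(B)>C_2B/\Gamma$, this proves the theorem. ∎

## B Analysis of Ranking

*Proof of Theorem 3.3.* We apply the conditioning argument of Basu Roy Chowdhury et al. (2026, Appendix B) to our evaluator.

**Step 1: Control comparison errors.** Each call uses fresh judgments, so Lemma 3.1 and Theorem 3.1 hold conditionally on the preceding history. Every call terminates almost surely. The probability that any call errs is at most $\sum_e\alpha_e\le\delta$. If none errs, the sorter follows the same execution as the noiseless sorter with the same internal randomness.

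**Step 2: Add the costs.** Whether a call occurs, and which pair it concerns, are determined before the call begins. Its conditional expected cost is at most $\overline T_e$ by (7). The tower property, summed over at most $M$ calls, gives the stated bounds. ∎
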